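\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{sectsty}
\sectionfont{\normalsize\bfseries}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\HK}{\mathcal{H}(K)}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\heading}[1]{\par\bigskip\noindent\textit{#1}\par\nopagebreak\medskip}

\begin{document}

\begin{center}
\Large\bf On maximum likelihood in functional logistic regression:\\ slopes with few sign changes
\end{center}
\begin{center}
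Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\footnotesize
The unrestricted maximum likelihood estimator (MLE) typically does not exist in functional logistic regression. We study a purely qualitative remedy: the likelihood is maximized, with no penalty and no bound on norm or dimension, over all weight measures with at most $s$ sign changes. Our main setting is a sub-Gaussian regressor whose reproducing kernel Hilbert space is a Sobolev space of order $\nu+1/2$. First, for completely observed curves and $s<\nu$, the MLE over the closure of this model exists for all large sample sizes $n$. For Gaussian regressors and $s\ge\nu$ it almost surely does not exist. Second, we prove an oracle inequality, valid for $s<\nu$ with complete curves and for general $s$ on a grid. For $s<\nu$ and a correctly specified model, the MLE attains the minimax rate $n^{-(2\nu+1)/(2\nu+2)}$. The same estimator attains the rate $p\log n/n$ when the true model has $p$ impact points, however close together they are. Third, for Gaussian regressors and weights of constant sign, maximum likelihood selects variables by itself. The sparsest maximizer uses $O_P(n^{1/(2\nu+2)})$ points of the curves, which is the exact order for weights with a density bounded below on an interval, and $O_P(p\log n)$ points under a model with $p$ impact points.
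\end{abstract}

\section{Introduction: statement of the problem}\label{sec:intro}

\heading{The RKHS logistic model and its likelihood}

Let $Y$ be a response with values in $\{0,1\}$ and let $X=\{X(t):t\in[0,1]\}$ be a centred process with continuous trajectories and continuous covariance function $K$. Denote by $\HK$ the reproducing kernel Hilbert space (RKHS) of $K$. \citet{bbc} introduced the model
\begin{equation}\label{eq:model}
\P(Y=1\mid X)=\sigma\big(\beta_0+\langle\beta,X\rangle_K\big),\qquad \sigma(u)=\frac1{1+e^{-u}},\quad \beta_0\in\R,\ \beta\in\HK,
\end{equation}
where $\langle\beta,X\rangle_K$ is the random variable that corresponds to $\beta$ under Lo\`eve's isometry. For a finite signed measure $\mu$ on $[0,1]$ put $\K\mu=\int K(t,\cdot)\dd\mu(t)$. Then
\[
\langle \K\mu,X\rangle_K=\int X\dd\mu,\qquad \langle \K\mu,f\rangle_K=\int f\dd\mu\quad (f\in\HK).
\]
We call $\mu$ the \emph{weight measure} of the slope $\K\mu$. Measures with a square integrable density give the classical $L^2$ model. Measures with $p$ atoms give the models with $p$ \emph{impact points}, in which $Y$ depends only on $X(t_1),\dots,X(t_p)$.

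\citet{bbc} showed that the maximum likelihood estimator (MLE) fails to exist in \eqref{eq:model} for broad classes of processes. As a way out, they suggested bounding the coefficients and the number of impact points. They also drew a parallel with density estimation, where the unrestricted MLE does not exist either, but monotonicity or log-concavity is enough to restore it. That parallel raises the question studied here. Is there a qualitative restriction under which plain maximum likelihood works in the functional logistic model, as it does for Grenander's estimator? If so, does it also find the impact points?

\heading{Slopes with few sign changes}

We say that $\mu$ has \emph{at most $s$ sign changes}, and write $\mu\in\M_s$, if
\[
\mu=\pm\sum_{j=0}^s(-1)^j\mu_j,\qquad \mu_j\ge0\ \text{ supported on }[z_j,z_{j+1}],
\]
for some $0=z_0\le z_1\le\dots\le z_s\le z_{s+1}=1$. Neither the points $z_j$ nor the initial sign are given in advance. Thus $\M_0$ expresses that all parts of the curve act on the response in the same direction. A measure with a monotone density belongs to $\M_1$, and every measure with $s+1$ atoms belongs to $\M_s$. We consider two sets of slopes.
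\begin{itemize}
\item For \emph{complete curves}, $\C_s$ is the closure in $\HK$ of $\{\K\mu:\mu\in\M_s\}$. This is an infinite-dimensional cone.
\item For curves \emph{observed on the grid} $\{0,1/N,\dots,1\}$, $\C_{s,N}$ is the set of all $\K\mu$ with $\mu\in\M_s$ supported on the grid. Here $N$ may be much larger than the sample size.
\end{itemize}
For $\theta=(\alpha,b)\in\R\times\HK$ write $\eta_\theta(X)=\alpha+\langle b,X\rangle_K$. Given independent observations $(X_i,Y_i)$, $i=1,\dots,n$, from \eqref{eq:model}, with $n\ge2$, let
\[
L_n(\theta)=\frac1n\sum_{i=1}^n\Big\{Y_i\,\eta_\theta(X_i)-\log\big(1+e^{\eta_\theta(X_i)}\big)\Big\}.
\]
An \emph{MLE over} $\C$ is any maximizer $\hat\theta=(\hat\beta_0,\hat\beta)$ of $L_n$ on $\R\times\C$. When written in terms of $\alpha$ and $\mu$, this problem does not involve $K$. It is also unaffected by the centring of the curves, because the intercept is free.

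\heading{Assumptions and notation}

The true parameter is $\theta^*=(\beta_0,\beta)$, and $R$ denotes a bound for its norm, which the estimator does not use. The norm is $\|\theta\|^2=\alpha^2+\|b\|_K^2=\E\,\eta_\theta(X)^2$. Hence $\|\hat\theta-\theta^*\|^2$ is the mean squared error of the estimated log-odds at a new curve. Let $W^\gamma$ be the space of restrictions to $[0,1]$ of the $L^2$-Sobolev space $W^\gamma(\R)$.

\begin{assumption}[\textbf{G}]
There is $B$ such that $\E\exp\langle f,X\rangle_K\le\exp(B^2\|f\|_K^2/2)$ for all $f\in\HK$.
\end{assumption}

\begin{assumption}[$\mathbf{S}_\nu$]
For some real $\nu>0$, $\HK=W^{\nu+1/2}$, with equivalent norms.
\end{assumption}

Assumption (G) holds if $X$ is Gaussian. It also holds if $X$ is Gaussian within each class with a common covariance, as in Theorem 1 of \citet{bbc}. Assumption (S$_\nu$) holds for the Mat\'ern covariance of smoothness $\nu$, and in particular for the Ornstein--Uhlenbeck process with $\nu=1/2$. It holds as well for fractional Brownian motion of Hurst index $\nu$ observed on a compact interval that does not contain the origin.

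The letters $c,C$ denote positive constants that may change from line to line. Unless otherwise stated they depend only on $K$, $B$ and $R$. The Gaussian width of $A\subset\HK$ is $w(A)=\E\sup_{v\in A}G(v)$, where $G$ is a centred Gaussian process with covariance $\langle\cdot,\cdot\rangle_K$. We will use repeatedly that, for a fixed smooth compactly supported $\varphi$, $\gamma\ge0$ and $0<h\le1$,
\begin{equation}\label{eq:bump}
\Big\|\sum_{j\in\mathbb Z}\lambda_j\varphi(\cdot/h-j)\Big\|_{W^\gamma(\R)}^2\le C_{\varphi,\gamma}\,h^{1-2\gamma}\sum_j\lambda_j^2 .
\end{equation}
This is immediate for integer $\gamma$, and the general case follows by interpolation.

\heading{Earlier work}

In finite dimension, the existence of the logistic MLE was characterized by \citet{aa}. For Gaussian designs it was quantified by \citet{cs} and \citet{clm}. In the functional case, optimal rates have been obtained with a tuned truncation of the model \citep{dpz}. \citet{lm} studied the MLE for a single impact point, and \citet{bcc} handle an unknown number of them through a prior distribution. In functional linear regression, \citet{km} proved oracle inequalities for a total variation penalty, aimed at weights concentrated on well separated spikes.

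The idea of bounding the number of sign changes comes from \citet{mammen}, who applied it to a derivative of an ordinary regression function. Adaptation of isotonic and convex least squares to functions with few pieces was proved by \citet{cgs} and \citet{bellec}. Those cones correspond, roughly, to a Brownian or integrated Brownian covariance. Their piecewise structure is not available under (S$_\nu$), where $\nu$ is any positive number and $K$ is only specified up to equivalence of norms.

That positivity regularizes high-dimensional regression was shown by \citet{sh} and \citet{mein}; see \citet{kt} for generalized linear models. Their fast rates rest on restricted eigenvalue or compatibility conditions, which degenerate for nearby values of a continuous process. The slow rate in Theorem \ref{th:atoms}(b) below is the functional analogue of a bound of \citet{sh}. Finally, \citet{mw} used Stein's identity to relate the number of pieces of a shape-restricted fit to its risk, and \citet{pw} showed that the nonparametric MLE of a Gaussian mixture with sub-Gaussian mixing law has few atoms. Section \ref{sec:atoms} is in the spirit of these two papers. We know of no earlier existence theorem, fast rate or bound on the support for an unpenalized MLE over an infinite-dimensional cone of functional slopes.

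\heading{Outline of the results}

Section \ref{sec:exist} shows that, for complete Gaussian curves satisfying (S$_\nu$), the restriction restores the MLE exactly when $s<\nu$. Section \ref{sec:oracle} contains the main result, an oracle inequality under (G) and (S$_\nu$). It rests on a geometric fact (Lemma \ref{lem:width}): near a slope with $p$ impact points, the model has effective dimension $p+s+1$, up to one logarithmic factor. Section \ref{sec:atoms} shows that, for Gaussian regressors, with $s=0$ or on a grid, the same effective dimension bounds the number of points used by the sparsest MLE. Section \ref{sec:practice} discusses computation and the limits of the results.

\section{The sign-restricted MLE: existence and non-existence}\label{sec:exist}

We first check that the likelihood is well defined on the closed cone $\C_s$ when $s<\nu$.

\begin{lemma}\label{lem:basic}
Assume (G) and (S$_\nu$).
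\begin{itemize}
\item[(a)] If $s<\nu$, $\mu\in\M_s$ and $f\in C^s[0,1]$, then $|\int f\dd\mu|\le C\|f\|_{C^s}\|\K\mu\|_K$.
\item[(b)] If $\mu$ is supported on the grid, then $|\int f\dd\mu|\le CN^{\nu+1/2}\|f\|_\infty\|\K\mu\|_K$.
\item[(c)] If $s<\nu$, then $X\in C^s[0,1]$ a.s.\ and $\E\|X\|_{C^s}<\infty$. Closed bounded subsets of $\C_s$ are compact, and for each $x\in C^s[0,1]$ the map $\K\mu\mapsto\int x\dd\mu$ extends continuously to $\C_s$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\pi(t)=\prod_{j=1}^s(t-z_j)$ and let $P$ be the Hermite interpolant of $f$ at $z_1,\dots,z_s$, of degree less than $s$. For $s=0$ take $\pi=1$ and $P=0$. Then $|f-P|\le\|f^{(s)}\|_\infty|\pi|$, $\|P\|_K\le C\|f\|_{C^s}$ and $\|\pi\|_K\le C$. The measure $\pi\dd\mu$ has constant sign, so
\[
\Big|\int f\dd\mu\Big|\le\Big|\int P\dd\mu\Big|+\|f^{(s)}\|_\infty\Big|\int\pi\dd\mu\Big|\le C\|f\|_{C^s}\|\K\mu\|_K .
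\]

(b) By \eqref{eq:bump} there is a function of norm at most $CN^{\nu+1/2}$ in $\HK$ that equals the sign of $\mu\{j/N\}$ at each $j/N$. Its integral against $\mu$ is the total variation of $\mu$.

(c) By Sobolev's embedding, $\HK$ embeds in a H\"older space $C^{s,\epsilon}$ with $\epsilon>0$. Hence $X$ has $s$ derivatives in mean square, and by (G) their increments are sub-Gaussian of order $|t-t'|^\epsilon$. Dudley's entropy bound gives the first assertion.

If polynomials $P_k$ converge to $x$ in $C^s$, then by (a) the functions $b\mapsto\langle b,P_k\rangle_K$ converge uniformly on bounded subsets of $\C_s$. Their limit is the required extension. Finally, let $b_k\in\C_s$ converge weakly. By (a), the functionals $\langle b_k,\cdot\rangle_K$ are equicontinuous for the $C^s$ norm, for which the unit ball of $\HK$ is precompact. They therefore converge uniformly on that ball, that is, $b_k$ converges in norm.
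\end{proof}

For each fixed $b\in\C_s$, the extension evaluated at $x=X$ equals $\langle b,X\rangle_K$ almost surely. We always use this version. For $s=0$ the closure adds nothing, since by (a) the norm controls the total mass, and weak convergence of measures implies convergence of $\K\mu$. For $s\ge1$ it adds limits such as the slope that represents $X'(t)$.

\begin{theorem}\label{th:exist}
Assume model \eqref{eq:model}, with any $\beta\in\HK$, and (S$_\nu$).
\begin{itemize}
\item[(a)] If (G) holds and $s<\nu$, then with probability one an MLE over $\C_s$ exists for all large $n$.
\item[(b)] If $X$ is Gaussian and $s\ge\nu$, then for every $n$, with probability one, $\sup_{\mu\in\M_s}L_n(0,\K\mu)=0$. Since $L_n<0$, no MLE over $\C_s$ exists.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $m_\theta(X,Y)$ be the negative part of $(2Y-1)\eta_\theta(X)$. If $\|\theta\|=1$, then $\eta_\theta(X)$ is not a.s.\ zero, and both labels have positive probability given $X$. Thus $\E m_\theta>0$. By Lemma \ref{lem:basic}, the unit sphere of $\R\times\C_s$ is compact, and on it $m_\theta$ is continuous in $\theta$ with an integrable envelope. The uniform strong law and homogeneity give a constant $c_0>0$ such that, almost surely for large $n$,
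\[
L_n(\theta)\le-\frac1n\sum_{i=1}^n m_\theta(X_i,Y_i)\le-c_0\|\theta\|\qquad\text{for all }\theta\in\R\times\C_s .
\]
As $L_n(0)=-\log2$, the maximization can be confined to a compact set, on which $L_n$ is continuous.

(b) A divided difference of order $s$ is the integral against a measure with $s+1$ atoms, which belongs to $\M_s$. Since $\nu\le s$, the space $W^{\nu+1/2}$ contains a function whose derivative of order $s$ is unbounded. So there are divided differences $\mu_j$ with $\|\K\mu_j\|_K\to\infty$. For each polynomial $P$ the integrals $\int P\dd\mu_j$ stay bounded, and polynomials are dense in $\HK$. Hence $b_j=\K\mu_j/\|\K\mu_j\|_K$ tends weakly to zero. Passing to a subsequence, we may assume $|\langle b_j,b_k\rangle_K|\le1/k$ for $j<k$.

The vectors $(\langle b_j,X_i\rangle_K)_{i\le n}$, $j\ge1$, are jointly Gaussian. Each is standard, and their correlations tend to zero. Therefore the proportion of the first $k$ of them that lie in a given open orthant tends to $2^{-n}$ in mean square. With probability one every orthant is then visited, including the one with signs $2Y_i-1$. For the corresponding $j$, $L_n(0,\lambda b_j)\to0$ as $\lambda\to\infty$.
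\end{proof}

\heading{Comments on Theorem \ref{th:exist}}

Each derivative of the curves pays for one sign change. For Ornstein--Uhlenbeck curves the MLE exists over all weights of constant sign, and a single sign change destroys it. Part (b) ends with the separation argument of Theorem 3 in \citet{bbc}. That theorem uses only positive multiples of $K(t_0,\cdot)$, so for Brownian motion on $[0,1]$ even $s=0$ fails. There is no conflict with (a), since $X(0)=0$ violates (S$_\nu$). Deleting any neighbourhood of the origin restores the estimator.

\section{The accuracy of the MLE: an oracle inequality}\label{sec:oracle}

In this section we treat two situations together:
\begin{itemize}
\item[(I)] complete curves, $\C=\C_s$ and $s<\nu$, with the convention $N=1$;
\item[(II)] curves on the grid, $\C=\C_{s,N}$, with any $s\ge0$.
\end{itemize}
A measure is \emph{admissible} if it belongs to $\M_s$ and, in case (II), is supported on the grid. Define
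\begin{equation}\label{eq:delta}
\delta_n^2=\inf\Big\{\|\beta-\K\mu^\circ\|_K^2+\frac{(p+s+1)\log(nN)}{n}+V^{\frac1{\nu+1}}\,n^{-\frac{2\nu+1}{2\nu+2}}\Big\}.
\end{equation}
The infimum runs over all admissible $\mu^\circ$ and all decompositions $\mu^\circ=\rho_0+\rho_1$ in which $\rho_0$ consists of $p\ge0$ atoms and $\rho_1$ has total variation $V$.

\begin{theorem}\label{th:oracle}
Assume model \eqref{eq:model} with $\|\theta^*\|\le R$, together with (G) and (S$_\nu$). In cases (I) and (II), if $C\delta_n\le r\le1$, then with probability at least $1-2e^{-cnr^2}$ an MLE over $\C$ exists and every MLE satisfies
\[
\|\hat\theta-\theta^*\|\le r .
\]
The constants depend only on $K$, $B$ and $R$. The true slope need not belong to $\C$.
\end{theorem}

The proof has a statistical part and a geometric part. The first is a standard localization by Gaussian widths; compare \citet{chat} for least squares. Since $\C$ is not convex, we work with the star-shaped sets
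\[
\A(b^\circ,r)=\big\{\lambda(b-b^\circ):\ b\in\C,\ 0\le\lambda\le1,\ \lambda\|b-b^\circ\|_K\le r\big\}.
\]

\begin{proposition}\label{prop:local}
Assume model \eqref{eq:model} with $\|\theta^*\|\le R$, and (G). Let $\C\subset\HK$ be a closed set whose closed bounded subsets are compact and on which $b\mapsto\langle b,X\rangle_K$ is a.s.\ continuous. Suppose that $b^\circ\in\C$ and $\delta>0$ satisfy
\begin{equation}\label{eq:W}
\|\beta-b^\circ\|_K\le\delta,\qquad w(\A(b^\circ,\delta))\le\sqrt n\,\delta^2 ,
\end{equation}
and put $\theta^\circ=(\beta_0,b^\circ)$. If $C\delta\le r\le1$, then with probability at least $1-2e^{-cnr^2}$ an MLE over $\C$ exists and every MLE satisfies $\|\hat\theta-\theta^\circ\|<r$.
\end{proposition}

\begin{proof}
The function $L=\E L_n$ has zero gradient at $\theta^*$. Its second derivative at $\theta$ in the direction $v$ is $-\E[\sigma'(\eta_\theta)\eta_v^2]$. By the Cauchy--Schwarz inequality,
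\[
\|v\|^4\le\E[\sigma'(\eta_\theta)\eta_v^2]\ \E[\eta_v^2/\sigma'(\eta_\theta)].
\]
Using $1/\sigma'(u)\le4e^{|u|}$ and (G), we get $c\|v\|^2\le\E[\sigma'(\eta_\theta)\eta_v^2]\le\|v\|^2/4$ whenever $\|\theta\|\le R+2$. Let $\Sigma_r$ be the set of $\theta=(\alpha,b)$ with $\|\theta-\theta^\circ\|=r$ and $b-b^\circ\in\A(b^\circ,r)$. For $r\ge C\delta$,
\[
L(\theta)-L(\theta^\circ)\le-c(r-\delta)^2+\delta^2/8\le-c_1r^2,\qquad\theta\in\Sigma_r .
\]

Put $\Xi=\sup_{\theta\in\Sigma_r}|(L_n-L)(\theta)-(L_n-L)(\theta^\circ)|$. Each term of the log-likelihood is $1$-Lipschitz in $\eta$. By symmetrization and contraction \citep[Lemma 6.3 and Theorem 4.12]{lt}, for $k\ge1$,
\[
\|\Xi\|_{L^k}\le4\,\Big\|\sup_{\theta\in\Sigma_r}\Big|\frac1n\sum_{i=1}^n\epsilon_i\,\eta_{\theta-\theta^\circ}(X_i)\Big|\,\Big\|_{L^k},
\]
where the $\epsilon_i$ are independent random signs. By (G), the process $v\mapsto n^{-1/2}\sum_i\epsilon_i\eta_v(X_i)$ has sub-Gaussian increments for the norm $\|\cdot\|$. Talagrand's comparison theorem \citep[Section 8.6]{ver} states that the supremum of the modulus of such a process, over a set $A\ni0$ of radius $r$, has $L^k$ norm at most $C(w(A)+r\sqrt k)$. The intercept adds at most $r$ to the width. Moreover $\A(b^\circ,r)\subset(r/\delta)\A(b^\circ,\delta)$, so
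\begin{equation}\label{eq:star}
w(\A(b^\circ,r))\le\sqrt n\,r\delta\qquad(r\ge\delta).
\end{equation}
Thus $\|\Xi\|_{L^k}\le Cr(\delta+\sqrt{k/n})$. Take $k=c_2nr^2$ with $c_2$ small; if this is less than $1$, the statement is trivial for small $c$. For $r\ge C\delta$, Markov's inequality gives $\P(\Xi\ge c_1r^2)\le e^{-k}$.

Outside this event, $L_n<L_n(\theta^\circ)$ on $\Sigma_r$. The segment from $\theta^\circ$ to any $\theta\in\R\times\C$ with $\|\theta-\theta^\circ\|\ge r$ meets $\Sigma_r$, so $L_n(\theta)<L_n(\theta^\circ)$ by concavity. Existence now follows from compactness.
\end{proof}

The geometric part is the following bound. The idea is that, away from its sign changes, a measure cannot hide mass by cancellation. A single test function on an interval then controls all the finer wavelet coefficients inside it.

\begin{lemma}\label{lem:width}
Assume (S$_\nu$) and case (I) or (II). Let $\mu^\circ=\rho_0+\rho_1$, $p$ and $V$ be as in \eqref{eq:delta}, and suppose that $b^\circ=\K\mu^\circ$ has norm at most $R+1$. For $0<\delta\le1$ and every integer $m\ge1$,
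\[
w(\A(b^\circ,\delta))\le C\Big(\delta\sqrt{(p+s+1)\log(nN)+m}+Vm^{-\nu}+\frac1n\Big).
\]
\end{lemma}

\begin{proof}
Taking closures does not change a width. It is therefore enough to consider the slopes $\K\rho$ with
\begin{equation}\label{eq:rho}
\rho=\lambda(\mu-\rho_0)-\lambda\rho_1,\qquad\mu\text{ admissible},\quad0\le\lambda\le1,\quad\|\K\rho\|_K\le2\delta .
\end{equation}

\emph{Step 1: coordinates.} Let $\psi$ be a compactly supported orthonormal wavelet of smoothness greater than $\nu+1$. To the dyadic interval $Q=[j2^{-l},(j+1)2^{-l})$, of level $l\ge0$, attach $e_Q(t)=2^{-l\nu}\psi(2^lt-j)$. Together with the translates of the scaling function, these functions form a Riesz basis of $W^{\nu+1/2}(\R)$ \citep[Chapter 3]{meyer}. We keep only those whose support meets $[0,1]$; there are at most $C2^l$ of them at level $l$.

Put $c_Q=\int e_Q\dd\rho$. Since $\|\K\rho\|_K=\sup\{\int f\dd\rho:\|f\|_K\le1\}$, assumption (S$_\nu$) makes $\|\K\rho\|_K$ equivalent to the $\ell^2$ norm of the coefficients. By the Sudakov--Fernique inequality, it suffices to bound $\E\sup_\rho\sum_Qg_Qc_Q$, where the $g_Q$ are independent standard normal variables. We omit the finitely many scaling functions, which contribute at most $C\delta$.

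Write $aQ$ for the interval concentric with $Q$ and $a$ times as long. Fix $a\ge1$ such that $e_Q$ is supported in $aQ$. Fix also a smooth $\varphi$ with values in $[0,1]$ such that $\varphi_Q(t)=2^{-l\nu}\varphi(2^lt-j)$ equals $|Q|^\nu$ on $aQ$ and vanishes outside $2aQ$. Let $f_l=\sum_{|Q|=2^{-l}}d_Q\varphi_Q$ and $D_l^2=\sum_{|Q|=2^{-l}}d_Q^2$. By \eqref{eq:bump}, for $l\le l'$,
\[
|\langle f_l,f_{l'}\rangle_{W^{\nu+1/2}(\R)}|\le\|f_l\|_{W^{2\nu+1}(\R)}\|f_{l'}\|_{L^2(\R)}\le C2^{-(\nu+1/2)(l'-l)}D_lD_{l'} .
\]
Hence $\|\sum_Qd_Q\varphi_Q\|_K^2\le C\sum_Qd_Q^2$. By duality, with $u_Q=|\int\varphi_Q\dd\rho|$,
\begin{equation}\label{eq:bessel}
\sum_Qc_Q^2+\sum_Qu_Q^2\le C\delta^2 .
\end{equation}

\emph{Step 2: the finest levels.} Let $k=s$ in case (I) and $k=0$ in case (II), so that $k<\nu$. Let $G_J$ be the sum of the $g_Qe_Q$ over the levels greater than $J$. Then $\E\|G_J\|_{C^k}\le C\sum_{l>J}\sqrt l\,2^{-l(\nu-k)}$. We have $\lambda(\|\K\mu\|_K+\|\K\mu^\circ\|_K)\le C$. Lemma \ref{lem:basic}(a) or (b), applied to $\mu$ and to $\mu^\circ$, gives
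\[
\Big|\int G_J\dd\rho\Big|\le CN^{\nu+1/2}\|G_J\|_{C^k}.
\]
With $J=\lceil C\log(nN)\rceil$, these levels contribute at most $1/n$. From now on all levels are at most $J$.

\emph{Step 3: a Whitney decomposition.} Put $q=p+s+1$. Cover the origin, the atoms of $\rho_0$ and the points $z_1,\dots,z_s$ of $\mu$ by at most $q$ closed dyadic intervals of level $J$ in $[0,1]$, and call their union $Z$. There are at most $2^{Jq}$ possible sets $Z$. Fix one, and consider only the measures $\rho$ that lead to it. The measure $\mu-\rho_0$ has constant sign on every interval disjoint from $Z$.

Call $Q$ \emph{near} if $\dist(Q,Z)<2a|Q|$, and \emph{far} otherwise. There are at most $Cq$ near intervals at each level. By \eqref{eq:bessel} and the Cauchy--Schwarz inequality, they contribute at most $C\delta\sqrt{qJ}$ to the expected supremum.

Each far $Q$ is contained in a unique maximal far dyadic interval $I$. The parent of $I$ is near, and this implies
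\[
a|I|\le\dist(t,Z)\le7a|I|\qquad\text{for }t\in2aI .
\]
It follows that the intervals $2aI$ have bounded overlap and that there are at most $Cq$ intervals $I$ at each level. Also $|I|\le1$, because $aI$ meets $[0,1]$ and $0\in Z$. Since $\mu-\rho_0$ has constant sign on $2aI$,
\begin{equation}\label{eq:key}
|\rho|(aI)\le|I|^{-\nu}\Big|\int\varphi_I\dd\big(\lambda(\mu-\rho_0)\big)\Big|+|\rho_1|(aI)\le|I|^{-\nu}u_I+2|\rho_1|(2aI).
\end{equation}
On the other hand, for each level $l$,
\begin{equation}\label{eq:l1}
\sum_{Q\subset I,\ |Q|=2^{-l}}|c_Q|\le C2^{-l\nu}|\rho|(aI).
\end{equation}
We say that $I$ is of the \emph{first kind} if $|\rho|(aI)\le2|I|^{-\nu}u_I$. Otherwise it is of the \emph{second kind}, and then $|\rho|(aI)\le4|\rho_1|(2aI)$ by \eqref{eq:key}. The kind of $I$ depends on $\rho$, but the final bounds in the next step do not.

\emph{Step 4: the far intervals.} Define
\[
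M_I=\sum_{j\ge0}2^{-j\nu}\max\{|g_Q|:\ Q\subset I,\ |Q|=2^{-j}|I|\},
\]
where an empty maximum is zero. The $j$th maximum has $L^2$ norm at most $C\sqrt{j+1}$, so $\E M_I^2\le C$. By \eqref{eq:l1} and \eqref{eq:bessel}, the sum of $g_Qc_Q$ over the $Q$ contained in intervals of the first kind is at most
\[
C\sum_Iu_IM_I\le C\delta\Big(\sum_IM_I^2\Big)^{1/2}.
\]
The right-hand side has expectation at most $C\delta\sqrt{qJ}$.

For the $Q$ contained in intervals of the second kind, \eqref{eq:l1} and bounded overlap show that the $|c_Q|$ of level $l$ add up to at most $C2^{-l\nu}V$. Let $l_0=\lfloor\log_2m\rfloor$ and $\kappa_l=2\sqrt{(l-l_0)_+}$. Since $|g_Q|\le\kappa_l+(|g_Q|-\kappa_l)_+$, these $Q$ contribute at most
\[
CV\sum_l\kappa_l2^{-l\nu}+C\delta\Big(\sum_l\sum_{|Q|=2^{-l}}(|g_Q|-\kappa_l)_+^2\Big)^{1/2}.
\]
As $\E(|g_Q|-\kappa)_+^2\le e^{-\kappa^2/2}$, this has expectation at most $C(Vm^{-\nu}+\delta\sqrt m)$.

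\emph{Step 5: unknown sign changes.} For each $Z$, the supremum over the corresponding $\rho$ has mean at most $C(\delta\sqrt{qJ+m}+Vm^{-\nu})$. By \eqref{eq:bessel} it is a $C\delta$-Lipschitz function of $(g_Q)$. By Gaussian concentration, maximizing over the $2^{Jq}$ choices of $Z$ adds at most $C\delta\sqrt{qJ}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:oracle}]
Choose $\mu^\circ=\rho_0+\rho_1$ for which the expression in \eqref{eq:delta} is at most $2\delta_n^2$. Let $m=1+\lfloor(V\sqrt n)^{1/(\nu+1)}\rfloor$. Then $Vm^{-\nu}\le m/\sqrt n$ and $m\le Cn\delta_n^2$. For $\delta\le1$, Lemma \ref{lem:width} gives
\[
w(\A(b^\circ,\delta))\le C\sqrt n\,(\delta\delta_n+\delta_n^2).
\]
So \eqref{eq:W} holds when $\delta$ is a large constant multiple of $\delta_n$. The other hypotheses of Proposition \ref{prop:local} follow from Lemma \ref{lem:basic}(c) in case (I). In case (II) they hold because $\C$ is a finite union of finitely generated cones. Apply the proposition with $r/2$ in place of $r$, and use $\|\theta^\circ-\theta^*\|\le\delta\le r/2$.
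\end{proof}

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{th:oracle}, consider case (I) with $\beta=\K\mu$ and $\mu\in\M_s$.
\begin{itemize}
\item[(a)] Uniformly over $\mu$ of total variation at most one, $\|\hat\theta-\theta^*\|^2=O_P(n^{-(2\nu+1)/(2\nu+2)})$. This is the minimax rate, even for the subclass of measures with a density taking values in $[0,1]$, and even if the law of $X$ is known.
\item[(b)] If $\mu$ consists of $p\ge1$ atoms and $p\log n=o(n)$, then $\|\hat\theta-\theta^*\|^2=O_P(p\log n/n)$, uniformly in the locations and weights. If in addition $\mu$ is fixed, $s=0$ and $\nu>2$, then $\|\hat\theta-\theta^*\|^2=O_P(1/n)$.
\item[(c)] Let $s=0$, let $\mu=\sum_{j=1}^p\beta_j\delta_{t_j}$ be fixed, with distinct $t_j$ and $\beta_j>0$, and write $\hat\beta=\K\hat\mu$. If $h_n\to0$ and $h_n(n/\log n)^{1/(2\nu)}\to\infty$, then, in probability, $\hat\mu[t_j-h_n,t_j+h_n]\to\beta_j$ for each $j$, and the mass of $\hat\mu$ outside these intervals tends to zero.
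\end{itemize}
In case (II), $\|\hat\theta-\theta^*\|\to0$ in probability for every $\beta\in\HK$, provided that $N\to\infty$, $s\to\infty$ and $s\log(nN)=o(n)$.
\end{corollary}

\begin{proof}
(a) For the upper bound take $\rho_0=0$ and $\rho_1=\mu$ in \eqref{eq:delta}. For the lower bound choose $2^l$ of order $n^{1/(2\nu+2)}$. Consider the densities $\frac12+c\sum_j\omega_j\psi(2^lt-j)$, where $\omega_j=\pm1$ and $j$ runs over the wavelets supported in $[0,1]$. For small $c$ they take values in $[0,1]$. By Step 1 above, the squared distance between two of the corresponding slopes is of order $c^2\,2^{-l(2\nu+2)}$ times the Hamming distance between their sign vectors. The Kullback--Leibler divergence between the laws of the samples is at most $n/8$ times that squared distance. The Varshamov--Gilbert bound and Fano's method \citep[Lemma 2.9 and Theorem 2.5]{tsy} give a lower bound in probability of order $2^{-l(2\nu+1)}$.

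(b) For the first assertion take $\rho_0=\mu$ and $\rho_1=0$. For the second, let constants depend on $\mu$, and put $\pi(t)=\prod_j(t-t_j)^2$, where the $t_j$ are the atoms. If $P$ is the Hermite polynomial that matches $f\in C^2$ and $f'$ at the $t_j$, then $\|P\|_K\le C\|f\|_{C^2}$ and $|f-P|\le C\|f\|_{C^2}\pi$. For $\rho=\lambda(\mu'-\mu)$ with $\mu'\in\M_0$, the measure $\pi\dd\rho$ has constant sign. As in Lemma \ref{lem:basic}(a), $|\int f\dd\rho|\le C\|f\|_{C^2}\|\K\rho\|_K$. Take for $f$ a Gaussian process with covariance $K$. By Lemma \ref{lem:basic}(c) we obtain $w(\A(\beta,\delta))\le C\delta$. So \eqref{eq:W} holds with $b^\circ=\beta$ and $\delta=C/\sqrt n$.

(c) We have $|\int f\dd(\hat\mu-\mu)|\le\|f\|_K\|\hat\beta-\beta\|_K$. With $f=1$ this shows that the total mass converges, so $\hat\mu\ge0$ with probability tending to one. Now bound the indicator of $[t_j-h_n,t_j+h_n]$ above and below by bumps of width $O(h_n)$ that equal $1$ at $t_j$. By \eqref{eq:bump} their norms are $O(h_n^{-\nu})$, and (b) concludes.

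For the last assertion, finite combinations of the $K(t,\cdot)$ are dense in $\HK$, and $t\mapsto K(t,\cdot)$ is continuous. Hence measures $\rho_0$ with at most $s+1$ atoms on the grid give $\delta_n\to0$.
\end{proof}

\heading{Comments on Theorem \ref{th:oracle}}

The rates in parts (a) and (b) are attained by one and the same estimator, which is told neither $K$, nor $\nu$, nor the size of the weights, nor whether the $L^2$ model or an impact point model is true. No separation between the impact points and no lower bound on their weights is needed for the rate $p\log n/n$.

For Ornstein--Uhlenbeck curves and $s=0$, the rate in (a) is $n^{-2/3}$, the squared rate of Grenander's estimator. The reason is easiest to see for $X=X(0)+W$, with $W$ a Brownian motion. Then $\int X\dd\mu=F(0)X(0)+\int F\dd W$ with $F(t)=\mu[t,1]$, and $F$ is monotone when $\mu$ has constant sign. For $\nu=1/2$, part (c) locates all the impact points to within order $\log n/n$. Up to the logarithm, this is the rate that \citet{lm} obtained for a model known to have a single impact point.

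\section{Variable selection: how many points does the MLE use?}\label{sec:atoms}

Let $\C$ be $\C_0$ or $\C_{s,N}$, so that every slope in $\C$ has a weight measure. Denote by $\hat p$ the smallest number of support points among the weight measures of all the MLEs, with $\hat p=\infty$ if there is no MLE. When an MLE exists, Carath\'eodory's theorem for cones in $\R^n$ gives $\hat p\le n$. So some MLE is always an impact point model. We now show that it is much smaller than this bound suggests.

\begin{theorem}\label{th:atoms}
Assume model \eqref{eq:model} with $\theta^*$ fixed and $X$ Gaussian.
\begin{itemize}
\item[(a)] Assume (S$_\nu$), let $\C=\C_0$ or $\C=\C_{s,N}$, and suppose that $\delta_n\to0$. Then $\hat p=O_P(n\delta_n^2)$. For $\C=\C_0$ and $\beta=\K\mu$ with $\mu\ge0$, we have:
\begin{itemize}
\item[(i)] $\hat p=O_P(n^{1/(2\nu+2)})$, and this is the exact order in probability if $\mu$ dominates a positive multiple of Lebesgue measure on some interval;
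\item[(ii)] if $\mu$ consists of $p\ge1$ atoms, then $\hat p=O_P(p\log n)$, and $\hat p=O_P(1)$ when $\nu>2$.
\end{itemize}
\item[(b)] In place of (S$_\nu$), assume only that $\HK$ contains a strictly positive function. If $\C=\C_0$ and $\beta\in\C_0$, then an MLE exists with probability tending to one, $\|\hat\theta-\theta^*\|^2=O_P(n^{-1/2})$ and $\hat p=O_P(n^{1/2})$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (b), a strictly positive $f\in\HK$ gives $|\mu|[0,1]\le C\|\K\mu\|_K$ on $\M_0$. By weak compactness, $\C_0=\{\K\mu:\mu\in\M_0\}$ and this set satisfies the hypotheses of Proposition \ref{prop:local}. Also $w(\A(\beta,\delta))\le C\,\E\|X\|_\infty<\infty$ for $\delta\le1$. So \eqref{eq:W} holds with $b^\circ=\beta$ and $\delta=Cn^{-1/4}$, which gives existence and the error bound. All the upper bounds on $\hat p$ then follow from this claim: \emph{if \eqref{eq:W} holds with $n^{-1/2}\le\delta\to0$, then $\hat p=O_P(n\delta^2)$.}

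To prove the claim, we rotate the part of the data that carries no information about the labels. This leaves the expected maximum of the likelihood unchanged. On the other hand, each support point of the MLE provides a direction in which the fit can profit from the rotation.

\emph{Step 1: invariance.} Let $e=\beta/\|\beta\|_K$, or $e=0$ if $\beta=0$. Put $\zeta_i=\langle e,X_i\rangle_K$ and $Z_i=X_i-\zeta_ie$. The $Z_i$ are i.i.d.\ centred Gaussian processes, independent of $(\zeta_i,Y_i)_{i\le n}$. For $\theta=(\alpha,\K\mu)$ define the vectors of $\R^n$
\[
z(\theta)=\Big(\int Z_i\dd\mu\Big)_{i\le n},\qquad
\eta(\theta)=\alpha\mathbf 1+\Big(\int e\dd\mu\Big)\zeta+z(\theta),\qquad
\xi(\theta)=\big(Y_i-\sigma(\eta_i(\theta))\big)_{i\le n}.
\]
With $\ell(\eta)=\sum_i\{Y_i\eta_i-\log(1+e^{\eta_i})\}$, we have $nL_n(\theta)=\ell(\eta(\theta))$. Writing $|\cdot|$ for the Euclidean norm, we also have
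\begin{equation}\label{eq:taylor}
\ell(\eta(\theta)+\Delta)\ge\ell(\eta(\theta))+\xi(\theta)'\Delta-|\Delta|^2/8,\qquad\Delta\in\R^n.
\end{equation}
Let $r=\tau\delta$, where $\tau$ is a large fixed number, and let $\Theta$ be the compact set of $\theta\in\R\times\C$ with $\|\theta-\theta^\circ\|\le r$. For an orthogonal $n\times n$ matrix $O$, put
\[
\Phi(O)=\max_{\theta\in\Theta}\ \ell\big(\eta(\theta)+(O-I)z(\theta)\big).
\]
This is the maximum obtained when $(Z_1,\dots,Z_n)'$ is multiplied by $O$, an operation that preserves the joint law of the data. Hence $\E\Phi(O)=\E\Phi(I)$, and this expectation is finite.

Let $S$ be a skew-symmetric matrix, independent of the data, with independent standard normal entries above the diagonal. The second difference
\[
D_\epsilon=\frac{\Phi(\exp(\epsilon S))+\Phi(\exp(-\epsilon S))-2\Phi(I)}{2\epsilon^2}
\]
has mean zero. Evaluating the first two terms at a maximizer for $\Phi(I)$ and using \eqref{eq:taylor}, we get
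\[
D_\epsilon\ge-\|S\|_{\rm op}^2\,\sup_{\theta\in\Theta}\big(\sqrt n\,|z(\theta)|+|z(\theta)|^2\big).
\]
This lower bound is integrable and does not depend on $\epsilon$. Fatou's lemma, along a sequence $\epsilon\to0$, gives
\begin{equation}\label{eq:fatou}
\E\liminf D_\epsilon\le0 .
\end{equation}

\emph{Step 2: the gain from each support point.} Let $\mathcal E$ be the event of Proposition \ref{prop:local}, so that $\P(\mathcal E)\ge1-2e^{-c\tau^2}$. On $\mathcal E$ take an MLE $\tilde\theta$ whose weight measure has exactly $\hat p$ atoms $t_1,\dots,t_{\hat p}$. The vectors $x(t_j)=(X_i(t_j))_{i\le n}$ are linearly independent. Otherwise we could move the weights along a linear relation until the first of them vanishes, without changing the fit or adding sign changes. Therefore
\[
U=\Big\{\sum_jd_j\,x(t_j):\ \sum_jd_j\,e(t_j)=0\Big\}
\]
has dimension at least $\hat p-1$. Outside $\mathcal E$, let $\tilde\theta$ be any maximizer on $\Theta$ and let $U=\{0\}$. Write $\eta,z,\xi$ for the three vectors at $\tilde\theta$.

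On $\mathcal E$ the weights are nonzero and $\|\tilde\theta-\theta^\circ\|<r$, so small changes of the weights keep us inside $\Theta$. Thus, for $u\in U$ and small $|\epsilon|$, some $\theta\in\Theta$ has $\eta(\theta)=\eta+\epsilon u$ and $z(\theta)=z+\epsilon u$. In particular $\xi\perp U$, by optimality. Use this $\theta$ in $\Phi(\exp(\epsilon S))$. The argument of $\ell$ becomes $\eta+\Delta$, with
\[
\Delta=\epsilon(Sz+u)+\epsilon^2\big(Su+S^2z/2\big)+O(\epsilon^3).
\]
By \eqref{eq:taylor},
\[
\liminf D_\epsilon\ge\xi'Su+\tfrac12\xi'S^2z-\tfrac14|Sz|^2-\tfrac14|u|^2 .
\]
Choose $u=2\Pi S'\xi$, where $\Pi$ is the orthogonal projection onto $U$. The first and last terms then add up to $|\Pi S'\xi|^2$. Given the data, $S'\xi$ has covariance $|\xi|^2I-\xi\xi'$, and $\E S^2=-(n-1)I$. So the right-hand side has conditional mean
\[
|\xi|^2\dim U-(n-1)\big(\tfrac12\xi'z+\tfrac14|z|^2\big).
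\]
Together with \eqref{eq:fatou}, this proves
\begin{equation}\label{eq:df}
\E\Big[\mathbf 1_{\mathcal E}\,(\hat p-1)_+\inf_{\theta\in\Theta}|\xi(\theta)|^2\Big]\le(n-1)\,\E\sup_{\theta\in\Theta}\Big(\tfrac12\xi(\theta)'z(\theta)+\tfrac14|z(\theta)|^2\Big).
\end{equation}

\emph{Step 3: the two sides of \eqref{eq:df}.} For $\theta=(\alpha,b)$ we have $z(\theta)=(\langle v,X_i\rangle_K)_{i\le n}$, where $v$ is the component of $b-\beta$ orthogonal to $e$. By \eqref{eq:star}, these $v$ form a set of radius at most $2r$ and width at most $\sqrt n\,r^2$. Chevet's inequality \citep[Section 8.7]{ver} bounds $\E\sup_\Theta|z(\theta)|$ by a constant times the sum of the width and $\sqrt n$ times the radius. With Gaussian concentration, this yields $\E\sup_\Theta|z(\theta)|^2\le Cnr^2$.

The true residual vector $\xi^*=(Y_i-\sigma(\eta_{\theta^*}(X_i)))_{i\le n}$ is independent of the $Z_i$ and has norm at most $\sqrt n$. Hence $\E\sup_\Theta(\xi^*)'z(\theta)\le nr^2$. Moreover,
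\[
|\xi(\theta)-\xi^*|\le|z(\theta)|+2r(\sqrt n+|\zeta|),
\]
so $\E\sup_\Theta|\xi(\theta)-\xi^*|^2\le Cnr^2$. The right-hand side of \eqref{eq:df} is therefore at most $Cn^2r^2$.

Since $r\to0$ and $|\xi^*|^2/n$ converges to a positive constant, $\inf_\Theta|\xi(\theta)|^2\ge cn$ with probability tending to one. By Markov's inequality,
\[
\P(\hat p>1+Mn\delta^2)\le2e^{-c\tau^2}+C\tau^2/M+o(1).
\]
Taking first $\tau$ and then $M$ large proves the claim.

\emph{Step 4: the lower bound in (i).} Let constants depend on $\mu$, and let $\mu'$ have at most $k\ge1$ support points. Divide the interval in (i) into $2k$ equal cells. At least $k$ of them contain no support point of $\mu'$ in their interior. Let $f$ be a sum of bumps of height one on these cells. Then $\int f\dd(\mu-\mu')\ge c$, and $\|f\|_K\le Ck^{\nu+1/2}$ by \eqref{eq:bump}. Thus
\[
\|\beta-\K\mu'\|_K^2\ge ck^{-(2\nu+1)}.
\]
By Theorem \ref{th:oracle}, $\hat p\ge cn^{1/(2\nu+2)}$ with probability tending to one.
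\end{proof}

\heading{Comments on Theorem \ref{th:atoms}}

Step 4 applies to every estimator. In the situation of (i), no impact point model of smaller order than the one chosen by the likelihood can reach the minimax rate. For Ornstein--Uhlenbeck curves the sparsest MLE uses of the order of $n^{1/3}$ points when the weight has a positive continuous density, and $O_P(\log n)$ points when it has finitely many atoms. Thus, for weights of constant sign, the number of points does not have to be chosen by cross-validation or by a stopping rule.

Part (b) needs no smoothness beyond continuity of the trajectories. It applies, for instance, whenever $K(t_0,\cdot)>0$ for some $t_0$. For many of these processes, Theorem 4 of \citet{bbc} shows that the unrestricted MLE exists with probability tending to zero.

\section{The estimator in practice}\label{sec:practice}

On a grid, the MLE for $s=0$ is obtained from two concave programs: a logistic regression on all the recorded values with nonnegative coefficients, and another with nonpositive coefficients. For a fixed $s\ge1$ there are $O(N^s)$ sign patterns, each giving one concave program. We do not propose an efficient algorithm for large $s$.

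The only input is an upper bound $s$ on the number of sign changes, and on a grid \eqref{eq:delta} shows that a generous choice is cheap. Each superfluous sign change adds $\log(nN)/n$ to the bound. This is negligible against $n^{-(2\nu+1)/(2\nu+2)}$ as long as $s\log(nN)=o(n^{1/(2\nu+2)})$. If $s$ is too small, the first term of \eqref{eq:delta} accounts for the resulting bias.

Some questions remain open. We have not proved that the maximizing measure is unique, which is why Theorem \ref{th:atoms} concerns the sparsest maximizer. The proof of that theorem uses rotation invariance, so it does not cover all the regressors allowed by (G). Finally, we have not determined whether the logarithm in Corollary \ref{cor}(b) is needed for this estimator when $\nu\le2$.

\end{document}
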